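# Tight Bounds on the Cross-Entropy Cost of Inference-Time Constraints in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor is often trained with one cross-entropy loss per output position and conditioned on a constraint afterwards. We determine how much worse this can be than training the same factorized model with the constraint, when the data satisfy the constraint. For every constraint, the worst-case ratio of the two population cross-entropies equals the Hamming length of the longest edge of the constraint's polytope. Hence the relative error, measured against the best factorized model, is preserved only when the feasible sets are Cartesian products. The ratio is at most 2 for matroid constraints and equals the output length $L$ for a rooted label hierarchy. The upper bound comes from an entropy inequality that extends a known bound for matroids to all 0/1 polytopes. We also construct constraints showing that, in the worst case, little is gained by adjusting scores, using another inference procedure, or using a non-factorized model of polynomial size.

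## 1. Introduction

Many prediction tasks have outputs that must obey rules. A label may imply its parent in a taxonomy, or a set of selected edges may have to form a tree. A convenient way to enforce such rules is to train a model without them and condition its output distribution on them at inference time. The model can then be reused when the rules change. To decide whether this is acceptable, a user needs to know how much retraining could gain.

Nishino et al. (2024) studied this question through the *relative error*, the gap between the generalization error of a hypothesis and that of the best hypothesis. They proved that constraints cannot increase this gap under the softmax cross-entropy loss. Their Section 4.3 extends the statement to outputs in $\{0,1\}^L$ and factorized models trained with binary cross-entropy. That argument is valid when the best hypothesis ranges over all joint distributions. However, the relative error then contains the dependence among the labels, which no factorized model can remove. It does not tell us how an optimally trained factorized model compares with a retrained one.

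This paper answers that question exactly for constraints that the data satisfy. Let $\kappa$ be the largest number of positions in which two adjacent vertices of the constraint's polytope differ. We show that the error after conditioning is at most $\kappa$ times the error of the best retrained factorized model, plus the original relative error among factorized models. We then show that the factor $\kappa$ cannot be lowered for any constraint with at least two feasible outputs. Changing the training loss does not help, provided the unconstrained cross-entropy stays within a constant factor of optimal.

We next examine three possible remedies, using specially constructed constraints. Over large alphabets, adjusting the scores to the constraint does not improve on the factor $\kappa$. For binary outputs, every inference procedure that sees only the model and the constraint loses a factor $\Omega(L)$, even if it may amplify the relative error by a constant. Finally, for arbitrary models described by $S$ bits, with $L^2\le S\le L2^L$, the best worst-case factor is $(1+o(1))L/\log_2(S/L)$, up to two additive bits. A lookup table attains it.

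## 2. Related Work

The comparison between training with constraints and adding them at inference goes back at least to Punyakanok et al. (2005). Nishino et al. (2022) formulated it as learning with a verifier. Wang et al. (2023) analyzed how constrained inference changes the risk, and Kim (2026) studied constraint-aware training, including lower bounds for fixed readouts.

The closest learning result is by Papay et al. (2022). For conditional random fields, they proved that constrained decoding lies between unconstrained prediction and constrained training in log loss. They also gave a two-string example whose gap grows linearly with the length. The lower bound in our Theorem 4.2 places such an example on an arbitrary edge of the polytope. We add a matching upper bound for every constraint, and lower bounds for other procedures and models.

Our upper bound reverses the subadditivity of entropy. Anari et al. (2021) proved such a reversal, with factor 2, for matroid bases by using log-concave polynomials. They asked which other structures admit good entropy approximations. Eldan & Shamir (2020) obtained a reversal from a covariance condition on all exponential tilts. Alimohammadi et al. (2021) obtained one from fractional log-concavity, and conjectured that bounded edge length implies that property. Recent work treats perfect matchings (OpenAI, 2026) and totally unimodular systems (Leake & Mohammadi Yekta, 2026).

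Our inequality needs only the edge length and has the optimal constant for every polytope. To our knowledge it is new. It concerns the largest entropy attainable with given marginals, and it does not settle the conjecture above. The proof uses the random walk of pipage rounding (Ageev & Sviridenko, 2004; Calinescu et al., 2011). Tracking entropy along a martingale is also the approach of Eldan & Shamir.

## 3. Preliminaries

**General notations** Logarithms have base 2. We write $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function. The input domain is $\mathcal X$. The output domain is a product $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_L$ of finite alphabets, and $\mathcal D$ is a distribution over $\mathcal X\times\mathcal Y$.

**Factorized hypotheses** A factorized hypothesis $\mathbf h$ assigns a product distribution $q_x$ on $\mathcal Y$ to each input $x$. Its generalization error is
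$$R(\mathbf h)=\mathbb E_{(x,y)\sim\mathcal D}[-\log q_x(y)].$$
For binary alphabets this is the binary cross-entropy. The minimizer $\mathbf g^\star$ outputs the true conditional marginals. Its error is $R^\star=\sum_jH(Y_j\mid X)$.

### 3.1. Constraints at Inference Time

Following Nishino et al. (2022), a requirement function $c:\mathcal X\times\mathcal Y\to\{0,1\}$ defines nonempty feasible sets $C_x=\{y:c(x,y)=1\}$. The modified hypothesis $\mathbf h_c$ outputs $q_x(\cdot\mid C_x)$. This is the modification of Nishino et al. (2024) in the limit where forbidden outputs receive probability zero. The loss is $+\infty$ whenever $q_x(y)=0$.

We call $\mathcal D$ *consistent* with $c$ if $c(x,y)=1$ almost surely. We assume consistency until Section 6. The error achievable by retraining is
$$R_c^\star=\inf_{\mathbf h\text{ factorized}}R(\mathbf h_c).$$

**Definition 3.1.** For $\alpha,\beta\ge0$, the relative error is *$(\alpha,\beta)$-preserved* under $c$ if
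$$R(\mathbf h_c)-\alpha R_c^\star\le\beta\,\bigl(R(\mathbf h)-R^\star\bigr)\tag{1}$$
for every factorized $\mathbf h$ and every $\mathcal D$ consistent with $c$.

The case $\alpha=\beta=1$ is preservation in the sense of Nishino et al. (2024), with both optima taken over factorized hypotheses.

When there is a single input, we write $P$ for the label distribution, $C$ for the feasible set, and $q_C$ for $q(\cdot\mid C)$. We also write $R_C^\star$ for $R_c^\star$, and $R(\mu)=\mathbb E_P[-\log\mu(Y)]$ for any distribution $\mu$.

### 3.2. The Polytope of a Constraint

Let $\phi(y)$ concatenate the one-hot encodings of $y_1,\dots,y_L$, and let $\mathcal P(C)$ be the convex hull of $\phi(C)$. Its vertices are the points $\phi(y)$ with $y\in C$. Its points are exactly the lists $p=(p_1,\dots,p_L)$ of marginals of distributions on $C$. For binary alphabets it is affinely equivalent to the convex hull of $C\subseteq\{0,1\}^L$.

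**Definition 3.2.** The *edge length* $\kappa(C)$ is the largest Hamming distance between $u,v\in C$ such that $\phi(u)$ and $\phi(v)$ span an edge of $\mathcal P(C)$. We set $\kappa(C)=1$ if $|C|=1$, and $\kappa(c)=\max_x\kappa(C_x)$.

Call $F\subseteq C$ a *face* of $C$ if it is the set of minimizers over $C$ of an additive function $w(y)=\sum_jw_j(y_j)$. These sets correspond to the nonempty faces of $\mathcal P(C)$. We bound $R_C^\star$ with two standard facts about exponential families.

**Lemma 3.3.** *Let $P$ be supported on $C$.*

*(i) If $P'$ is supported on $C$ and has the same marginals as $P$, then $R_C^\star\ge H(P')$.*

*(ii) If $P$ is supported on a face $F$ of $C$, then $R_C^\star\le R(q_F)$ for every product distribution $q$ with full support. In particular, $R_C^\star\le\log|F|$.*

*Proof.* For (i), take a product distribution $q$. We may assume $q(C)>0$. On $C$ we have
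$$-\log q_C(y)=\log q(C)-\sum_j\log q_j(y_j).$$
The expected loss is therefore the same under $P$ and $P'$. Under $P'$ it is at least $H(P')$, by Gibbs' inequality.

For (ii), let $w$ define $F$. The distribution proportional to $q(y)2^{-\tau w(y)}$ is a product distribution. Conditioned on $C$, it converges to $q_F$ as $\tau\to\infty$. Taking $q$ uniform gives the last claim. □

## 4. Approximate Preservation of Relative Errors

We first show that short edges force high entropy. We then derive the best $\alpha$ in Equation (1) for each constraint.

### 4.1. An Entropy Inequality

**Theorem 4.1.** *For every nonempty $C\subseteq\mathcal Y$ and every $p\in\mathcal P(C)$, there is a random output $Y\in C$ with marginals $p$ such that*
$$\sum_{j=1}^LH(p_j)\le\kappa(C)\,H(Y).$$

*Proof.* Write $\kappa=\kappa(C)$. We use induction on the dimension of the smallest face $\mathcal F$ of $\mathcal P(C)$ containing $p$. If $p$ is a vertex, take $Y$ constant. Both sides are then zero.

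Otherwise $\mathcal F$ has an edge, with endpoints $\phi(u)$ and $\phi(v)$. It is also an edge of $\mathcal P(C)$, so $J=\{j:u_j\ne v_j\}$ has at most $\kappa$ elements.

The point $p$ lies in the relative interior of $\mathcal F$. Hence the line through $p$ with direction $\phi(v)-\phi(u)$ meets $\mathcal F$ in a segment whose endpoints $p^0,p^1$ lie in faces of smaller dimension. Write $p=(1-\theta)p^0+\theta p^1$.

Let $Y^0$ and $Y^1$ be the outputs that the induction hypothesis gives for $p^0$ and $p^1$. Draw an independent bit $B$ with mean $\theta$, and set $Y=Y^B$. Then $Y\in C$ has marginals $p$, and
$$\sum_jH(Y_j\mid B)\le\kappa\,H(Y\mid B).\tag{2}$$

For $j\notin J$ we have $p_j^0=p_j^1$, so $I(Y_j;B)=0$. For $j\in J$, data processing gives $I(Y_j;B)\le I(Y;B)$. Therefore
$$\sum_jI(Y_j;B)\le\kappa\,I(Y;B).\tag{3}$$
Adding Equations (2) and (3) completes the induction. □

### 4.2. The Exact Factor

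**Theorem 4.2.** *Let $c$ be a requirement function with $|C_x|\ge2$ for some $x$.*

*(i) For every consistent $\mathcal D$ and every factorized $\mathbf h$,*
$$R(\mathbf h_c)-\kappa(c)\,R_c^\star\le R(\mathbf h)-R^\star.$$

*(ii) For every $\alpha<\kappa(c)$ and every $\Lambda\ge1$, there is a consistent $\mathcal D$ with $R_c^\star>0$ under which every factorized $\mathbf h$ with $R(\mathbf h)\le\Lambda R^\star$ satisfies $R(\mathbf h_c)>\alpha R_c^\star$.*

*Consequently, for each $\beta\ge1$, the relative error is $(\alpha,\beta)$-preserved under $c$ if and only if $\alpha\ge\kappa(c)$.*

*Proof.* Write $\kappa=\kappa(c)$. Conditioning cannot lower the probability of a feasible output, so $R(\mathbf h_c)\le R(\mathbf h)$. Applying Theorem 4.1 and Lemma 3.3(i) at each input gives $R^\star\le\kappa R_c^\star$. These two inequalities prove (i).

We next prove (ii). Concentrate $\mathcal D$ on one input whose feasible set $C$ has an edge $\{u,v\}$ of length $\kappa$. Set $P(v)=t$ and $P(u)=1-t$, where $0<t\le1/2$. Then $R^\star=\kappa H_2(t)$.

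Some product distribution with full support has $q(v)/q(u)=t/(1-t)$. Since $\{u,v\}$ is a face, the two parts of Lemma 3.3 give
$$R_C^\star=H_2(t)=(1+o(1))\,t\log(1/t)\qquad(t\to0).$$

Now let $q$ be any product distribution with $R(q)\le\Lambda R^\star$, and put $s=2\Lambda\kappa H_2(t)$. Since $P(u)\ge1/2$,
$$1-q(u)\le-\log q(u)\le2R(q)\le s.$$
At each of the $\kappa$ positions with $u_j\ne v_j$, it follows that
$$q_j(v_j)\le1-q_j(u_j)\le1-q(u)\le s.$$
Thus $q(v)\le s^\kappa$ and $q(C)\ge1-s$. For small $t$, the loss on $v$ alone gives
$$R(q_C)\ge t\log\frac{1-s}{s^\kappa}=(1-o(1))\,\kappa\,t\log(1/t).$$
This bound does not depend on $q$, so a sufficiently small $t$ proves (ii). The last statement follows from (i) and from (ii) applied to $\mathbf g^\star$. □

For $\mathbf h=\mathbf g^\star$, the theorem says that the supremum of $R(\mathbf h_c)/R_c^\star$ over consistent distributions with $R_c^\star>0$ is exactly $\kappa(c)$. Part (ii) makes no assumption about how $\mathbf h$ was trained. It therefore covers every training loss whose minimizer has cross-entropy within a constant factor of $R^\star$.

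**Corollary 4.3.** *The relative error is $(1,1)$-preserved under $c$ if and only if every $C_x$ is a Cartesian product.*

*Proof.* The claim is trivial if every $C_x$ is a singleton. Otherwise, by Theorem 4.2, it suffices to show that $\kappa(C)=1$ exactly when $C$ is a product.

If $C$ is a product, then $\mathcal P(C)$ is a product of simplices, and each edge changes one position. Conversely, suppose $\kappa(C)=1$. Apply Theorem 4.1 to the marginals of the uniform distribution on $C$. The resulting $Y$ satisfies $H(Y)\ge\sum_jH(Y_j)$, so its coordinates are independent. Its support is then the product of the projections of $C$, and this support lies in $C$. □

For binary outputs, the sets with $\kappa(C)\le2$ are the delta-matroids (Borovik et al., 2003). They include the bases and the independent sets of any matroid, a cardinality range, and a single parity constraint. For these constraints, retraining can at most halve the error of the conditioned $\mathbf g^\star$, whatever the value of $L$.

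Rooted label hierarchies are at the other extreme. Suppose each label implies its parent and label 1 is the root. The function $\sum_j(y_1-y_j)$ is nonnegative on $C$ and vanishes only at $0^L$ and $1^L$. These two outputs form an edge, so $\kappa(C)=L$.

### 4.3. Worst-case Additive Errors

The lower bound in Theorem 4.2 uses distributions with small errors. The loss can also be large in absolute terms.

**Proposition 4.4.** *Let $\mathcal Y=\{0,1\}^L$, and let $k\ge2$ divide $L$. Let $\Delta_k$ be the supremum of $R(\mathbf h_c)-R_c^\star$ for $\mathbf h=\mathbf g^\star$, over all $c$ with $\kappa(c)\le k$ and all consistent $\mathcal D$. Then*
$$(1-2/k)L\le\Delta_k\le(1-1/k)L.$$
*For $k=2$, moreover, $\Delta_2\ge L/2-\log(L+1)$.*

*Proof.* The upper bound follows from $R(\mathbf h_c)\le R^\star\le L$ and $R_c^\star\ge R^\star/k$.

For the lower bounds, use one input and let $P$ be uniform on a face $F$ whose marginals are uniform. Then $\mathbf g^\star$ is uniform, and its error after conditioning is $\log|C|$. By Lemma 3.3(ii), its relative error is at least $\log|C|-\log|F|$.

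First split the positions into $L/k$ blocks, and require every label to imply the first label of its block. The polytope is a product over blocks, so $\kappa(C)\le k$. We have $|C|=(2^{k-1}+1)^{L/k}$. The outputs that are constant on each block form a face of size $2^{L/k}$, which gives the first lower bound.

For $k=2$, require $y_1+\dots+y_{2i}\le i$ for every $i\le L/2$. These are the independent sets of a laminar matroid, so $\kappa(C)\le2$. The face on which all these inequalities are tight is $\{01,10\}^{L/2}$. The set $C$ contains every string in which no prefix has more ones than zeros. By the reflection principle, there are $\binom L{L/2}\ge2^L/(L+1)$ such strings. □

## 5. Remedies that Do Not Restore Preservation

Theorem 4.2 concerns a factorized model that is conditioned without further change. We now relax each part of this description. Every construction in this section uses a single input.

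### 5.1. Adjusting the Scores

Once $C$ is known, we could replace $q$ by another product distribution $q'$ before conditioning. Temperature scaling and matching the predicted marginals are examples. The next theorem shows that no rule choosing $q'$ from $q$ and $C$ achieves a factor below $k$ on all constraints of edge length $k$, when alphabets may be large.

**Theorem 5.1.** *Let $k\ge2$, $0\le\alpha<k$, and $\beta\ge0$. There are finite alphabets, a set $C$ with $\kappa(C)\le k$, and finitely many distributions on $C$ with the following property. If $q$ is uniform on $\mathcal Y$ and $q'$ is any product distribution, then one of these distributions satisfies*
$$R(q'_C)>\alpha R_C^\star+\beta\,\bigl(R(q)-R^\star\bigr).$$

*Proof.* Take integers $G\ge2$ and $A\ge2$, and let $Z=\mathbb Z_G\times[A]$. Use $L=k$ positions, so that $\kappa(C)\le k$ automatically. Set $\mathcal Y_1=\mathbb Z_G\times Z$, and $\mathcal Y_j=Z$ for $j\ge2$.

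Write an output as $((g,z_1),z_2,\dots,z_k)$ with $z_j=(a_j,b_j)$, and call $g$ its gate. Let $C$ consist of the outputs of two types:

- Type I: $z_1=\dots=z_k$.
- Type II: $a_1\ne g$ and $a_2=\dots=a_k=a_1+1$.

For $\gamma\in\mathbb Z_G$, let $P_\gamma$ be uniform on the type I outputs with gate $\gamma$. Its first marginal is uniform on $\{\gamma\}\times Z$, and the others are uniform on $Z$. Hence $R(q)-R^\star=\log G$.

Let $r(a)\in\{0,\dots,G-1\}$ be the residue of $a-\gamma-1$. Then $r(a+1)=r(a)+1$ whenever $a\ne\gamma$. Consider the additive function
$$w=G\cdot\mathbf 1_{g\ne\gamma}+r(a_2)-r(a_1).$$
For gate $\gamma$, it equals 0 on type I and 1 on type II. For every other gate it is at least 1. The support of $P_\gamma$ is therefore a face, and $R_C^\star\le\log(GA)$ under $P_\gamma$.

The average $\bar P$ of the $P_\gamma$ has uniform marginals. We construct another distribution $P'$ on $C$ with uniform marginals. Draw $(g,z_1)$ uniformly. If $a_1=g$, copy $z_1$ to all positions. Otherwise set $a_j=a_1+1$ and draw $b_j$ independently and uniformly for each $j\ge2$.

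The variable $a_1$ is uniform and independent of the event $a_1=g$, so every $a_j$ is uniform. Every $b_j$ is uniform given $(g,a_1)$. Thus $P'$ has uniform marginals, and
$$H(P')\ge\bigl(1+(k-1)(1-1/G)\bigr)\log A\ge(k-k/G)\log A.$$

By Lemma 3.3(i), $q'_C$ has error at least $H(P')$ under $\bar P$, and hence under some $P_\gamma$. Choose $G$ so that $k-k/G>\alpha$. For large $A$, the bound exceeds $\alpha\log(GA)+\beta\log G$. □

### 5.2. Arbitrary Inference Procedures

We now let the inference procedure map $q$ and $C$ to any distribution $\mu$, with unlimited computation.

**Theorem 5.2.** *Let $L=12d$, and let $n$ be an integer with $1\le n\le4^d$. There are a set $C\subseteq\{0,1\}^L$ and $2^d$ distributions on $C$ such that:*

*(i) under each of them, the uniform distribution $q$ satisfies $R(q)-R^\star\le5L/n$, and $R_C^\star\le\log n$;*

*(ii) every distribution $\mu$ satisfies $R(\mu)\ge L/12$ under one of them.*

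*Proof.* Read an output as four $3d$-bit integers $(s,s',t,t')$. For each $a\in\{0,\dots,2^d-1\}$, draw $n$ independent outputs as follows. Choose $s$ and $t$ uniformly from $\{0,\dots,2^{3d}-2^{2d}-1\}$, and set
$$s'=s+a,\qquad t'=t+a^2.$$
Let $P_a$ be the empirical distribution of these outputs.

Each of the four integers is within total variation distance $2^{-d}$ of a uniform $3d$-bit integer. The empirical mean $\hat p_j$ of any bit therefore satisfies
$$\mathbb E(\hat p_j-1/2)^2\le\frac1{4n}+4^{-d}\le\frac5{4n}.$$
We have $R(q)-R^\star=\sum_j(1-H_2(\hat p_j))$ and $1-H_2(p)\le4(p-1/2)^2$. So for each $a$ we can fix an outcome with $R(q)-R^\star\le5L/n$.

Let $C$ be the union of the supports. The function $(t'-t)-2a(s'-s)$ is additive in the bits, and it equals $(b-a)^2-a^2$ on the support of $P_b$. Hence the support of $P_a$ is a face of size at most $n$. Lemma 3.3(ii) completes (i).

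The $2^d$ supports are disjoint, so $\mu$ gives one of them mass at most $2^{-d}$. The loss is at least $d$ at every point of that support, which proves (ii). □

Suppose a procedure guarantees Equation (1), with $R(\mu)$ in place of $R(\mathbf h_c)$, for all constraints on $\{0,1\}^L$. Let $\beta\ge1$, and take $n=\lceil120\beta\rceil\le4^d$. The theorem gives
$$\alpha\ge\frac{L}{24\log\lceil120\beta\rceil}.$$
Plain conditioning achieves $(\alpha,\beta)=(L,1)$. For constant $\beta$, it is thus within a constant factor of the best possible procedure in the worst case over constraints.

### 5.3. Non-factorized Models

Finally, we keep conditioning but allow any model. A model described by $S$ bits selects one member of a family $\mathcal Q$ of at most $2^S$ distributions. Training may know $P$ exactly, but it does not know $C$. The benchmark remains the retrained factorized model.

**Theorem 5.3.** *Let $\mathcal Y=\{0,1\}^L$ with $L\ge16$. Let $L^2\le S\le L2^L$, and put $\lambda=\log(S/L)$.*

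*(i) For every family $\mathcal Q$ with $|\mathcal Q|\le2^S$, there is a distribution $P$ with the following property. For every $Q\in\mathcal Q$, some $C$ containing the support of $P$ satisfies*
$$R(Q_C)\ge L\bigl(1-3/\sqrt\lambda\bigr),\qquad R_C^\star\le\lambda+2\sqrt\lambda.$$

*(ii) There is a family $\mathcal Q$ with $|\mathcal Q|\le2^S$ such that every $P$ has a $Q\in\mathcal Q$ satisfying*
$$R(Q_C)\le\frac{L}{\lambda-2}\,R_C^\star+2$$
*for all $C$ containing the support of $P$.*

*Proof.* Note that $4\le\log L\le\lambda\le L$. For (i), set
$$m=\lceil L/\sqrt\lambda\rceil,\qquad d=L-m,\qquad n=\lceil2^\lambda\sqrt\lambda/m\rceil.$$
Then $m<L$, $m\le2L/\sqrt\lambda$, and $2^\lambda\sqrt\lambda\le mn\le2^{\lambda+1}\sqrt\lambda$.

For $i\in[m]$, let $B_i=\{e_i\}\times\{0,1\}^d$, where $e_i\in\{0,1\}^m$ is a unit vector. Draw $y_{i,1},\dots,y_{i,n}$ uniformly from $B_i$, with all draws independent. Let $P$ be the empirical distribution of all $mn$ points, and let $C_i=B_i\cup\operatorname{supp}P$.

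We first bound $R_{C_i}^\star$. Give bit $i$ odds $2^{-d}$, and make all other bits uniform. On $C_i$, this product distribution is proportional to weight $2^{-d}$ on $B_i$ and weight 1 elsewhere. The total weight is at most $1+(m-1)n\le mn$. Since $P(B_i)=1/m$,
$$R_{C_i}^\star\le\log(mn)+d/m\le\lambda+\log(2\sqrt\lambda)+\sqrt\lambda\le\lambda+2\sqrt\lambda.$$

We next bound the error of each $Q$. If $Q(B_i)=0$ for some $i$, the error is infinite, so we discard such $Q$. For every remaining $Q$, the variable
$$W_Q=\prod_{i,t}2^d\,Q(y_{i,t}\mid B_i)$$
has mean 1. Fix an outcome with $\sum_QW_Q\le2^S$.

Given $Q$, choose $i^\star$ maximizing $Q(B_i)$, and put $C=C_{i^\star}$. Then $Q(C)\ge Q(B_i)$ for all $i$, so $Q_C(y_{i,t})\le Q(y_{i,t}\mid B_i)$. Therefore
$$R(Q_C)\ge d-\frac{\log W_Q}{mn}\ge L-m-\frac S{mn}\ge L\bigl(1-3/\sqrt\lambda\bigr).$$

For (ii), let $N=\lfloor S/(3L)\rfloor$, so that $\lambda-2\le\log N\le L$. Given $P$, set $\ell(y)=\lceil-\log P(y)\rceil$ if $P(y)\ge1/N$, and $\ell(y)=L$ otherwise. Let $Q(y)\propto2^{-\ell(y)}$.

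This $Q$ is specified by a table of at most $N$ strings with lengths $\ell(y)\in\{0,\dots,L\}$. The number of such tables is at most $(2^L(L+1)+1)^N\le2^S$. Since $\sum_y2^{-\ell(y)}\le2$, every $y$ satisfies
$$-\log Q(y)\le\ell(y)+1\le\frac L{\log N}\log\frac1{P(y)}+2.$$
Take expectations, and use $R(Q_C)\le R(Q)$ and $H(P)\le R_C^\star$. □

Thus models of polynomial size improve the worst-case factor only from $L$ to $\Theta(L/\log L)$.

## 6. Discussion

**Relation to the previous preservation result** Our results do not conflict with Proposition 4.4 of Nishino et al. (2024), whose optima range over all joint distributions. Against that benchmark, even $\mathbf g^\star$ has relative error $\sum_jH(Y_j\mid X)-H(Y\mid X)$. If their Section 4.3 is instead read as a statement about excess binary cross-entropy among factorized models, Corollary 4.3 shows that on consistent data it holds only for product constraints. Theorem 4.2 gives the best replacement of the form (1).

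**A consequence for counting** Let $V=\max_{p\in\mathcal P(C)}\sum_jH(p_j)$, the value of a concave maximization problem. Subadditivity of entropy and Theorem 4.1 give
$$V/\kappa(C)\le\log|C|\le V.$$
For matroid bases, this recovers the factor-2 bound of Anari et al. (2021), though not their additive bound in terms of the rank. The same factor now holds for every delta-matroid, and a constant factor holds for every family with bounded edge length.

**Relaxing the consistency assumption** Suppose the data violate $c$ with probability $\nu$. Forbidden samples cost the same for every modified hypothesis, so we assign them loss zero. Theorem 4.2(i) then becomes
$$R(\mathbf h_c)-\kappa(c)R_c^\star\le R(\mathbf h)-R^\star+L\,H_2(\nu).$$

To see this for one input, let $B=\mathbf 1_{Y\in C}$, and let $p_j^b$ be the law of $Y_j$ given $B=b$. Applying the theorem to $P(\cdot\mid C)$ bounds the left side by $(1-\nu)\sum_j\mathrm{KL}(p_j^1\|q_j)$. Moreover,
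$$(1-\nu)\,\mathrm{KL}(p_j^1\|q_j)\le\mathbb E\,\mathrm{KL}(p_j^B\|q_j)=\mathrm{KL}(p_j\|q_j)+I(Y_j;B).$$
We sum over $j$ and use $I(Y_j;B)\le H_2(\nu)$. Concavity of $H_2$ extends the bound to general $\mathcal X$.

The extra term is nearly exact. Let $C=\{y\in\{0,1\}^L:y_1=0\}$, $P(0^L)=1-\nu$, and $P(1^L)=\nu$. Then $R_C^\star=0$. Set $q_1(1)=\nu$, and $q_j(1)=1-\epsilon$ for $j\ge2$. As $\epsilon\to0$, the difference $R(q_C)-(R(q)-R^\star)$ tends to $(L-1)H_2(\nu)$.

**Limitations** We analyze population cross-entropy, not sample complexity or the accuracy of the most probable output. Theorem 4.2 applies to every constraint, but the lower bounds of Section 5 use particular constructions. The remedies considered there may work well for other constraints. The gap in Proposition 4.4 remains open for $k\ge3$, as does the binary-alphabet version of Theorem 5.1.

## 7. Conclusion

For factorized models and constraints that the data satisfy, the worst-case cross-entropy ratio between inference-time conditioning and retraining is the longest edge of the constraint's polytope. This quantity depends only on the constraint, so it can be examined before any training. Starting from the optimal unconstrained model, retraining gains at most a factor of 2 under matroid constraints, while it can gain a factor approaching $L$ under a rooted hierarchy.
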